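# Uniform error estimates along the central path for elliptic control problems with an $L^\infty$-functional and state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider barrier methods of order $q\ge1$ for linear elliptic control problems with a maximum-norm objective and state constraints in dimension $N\le3$. The known convergence rate is $\sqrt\mu$. We prove estimates with the rate $\mu^{q/(q+1)}$ for $q<2$, $\mu^{2/3}|\ln\mu|^{1/3}$ for $q=2$, and $\mu^{q/(2q-1)}$ for $q>2$. For continuous data with a Slater point, this rate bounds the uniform distance from the barrier state to the cheapest feasible state with the same tolerance. It bounds the error in the maximal deviation if the zero-order coefficient lies in $H^2$ and the Robin coefficient vanishes near the points of maximal deviation. If, in addition, no state constraint is active at these points, it bounds the uniform error of the state. Strict complementarity is not needed, and the rates are attained for every $q$ and $N$. Without the last condition, the exponent $1/2$ cannot be raised for the state or the control.

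**AMS MSC 2020:** 90C51, 49M41, 35J30

**Keywords:** Optimal control, $L^\infty$-functional, state constraints, barrier methods, convergence rates

## 1 Introduction

This work concerns the accuracy of barrier methods for PDE constrained optimal control with an $L^\infty$-functional. Since the goal in such problems is uniform approximation, the error of the state should be measured in the maximum norm.

Grund and Rösch [7] rewrote problems of this type as state constrained problems with a scalar tolerance $d$. Prüfert and Schiela [13] combined this reduction with Schiela's theory of logarithmic and rational barriers [14]. Their main result [13, Theorem 4.8] states that the control, the state and the maximal deviation from the desired state converge at the rate $\sqrt\mu$, for every order $q$ of the barrier.

The theory of [14] also underlies a path-following algorithm [15] and a finite element analysis [9]. A different, self-concordant barrier was analysed by Kruse and Ulbrich [11], and exterior penalties by Schiela and Hintermüller [16]. Recently, Azmi and De Marchi [2] obtained complementarity and complexity estimates for logarithmic and power barriers with nonsmooth objectives. For the central path of [13, 14] with general active sets, we know of no uniform bound better than $\sqrt\mu$.

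In [13] the error of the state is bounded by the error of the control. We estimate it directly and obtain the rate

$$
R_q(\mu):=\begin{cases}\mu^{q/(q+1)}, & 1\le q<2,\\ \mu^{2/3}|\ln\mu|^{1/3}, & q=2,\\ \mu^{q/(2q-1)}, & q>2.\end{cases}
$$

This gains a power of $\mu$ for every rational barrier. The gain is largest at $q=2$, the order used in the computations of [13].

For a fixed tolerance, and for the standard problem with an $L^2$-tracking functional, we need no additional assumptions. The estimate for the optimal tolerance needs condition (A) below on the lower-order coefficients. The estimate for the optimal state also needs condition (B), that the two kinds of constraints are not active at a common point. We show that (B) cannot be dropped. The estimate for the control is not improved.

We view the optimality system as a fourth-order problem, as is customary in its numerical analysis [4]. Its linearization has a nonnegative but otherwise arbitrary potential, and no maximum principle is available. We use weighted positivity of the bilaplacian instead. This method goes back to Maz'ya; see [12], and [3] for powers of the boundary distance as weights. Our weight is a power of a solution of a second-order equation adapted to the potential. Positivity is verified by systematic integration by parts, in the manner of Jüngel and Matthes [10]. The second-order equation is constructed with ideas from the Fefferman–Phong decomposition [5] and from pointwise Hardy inequalities [8].

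Section 2 fixes the setting, and Section 3 contains the linear estimates. In Section 4 we apply them to the optimality conditions and prove the main result, Theorem 4.5. Section 5 gives the lower bounds.

## 2 Problem setting

We consider the problem

$$
\min\ \|y-y_d\|_\infty+\frac\kappa2\|u\|^2\quad\text{subject to}\quad Ay=u,\quad y_a\le y\le y_b ,
$$

where $\kappa>0$ and

$$
\langle Ay,v\rangle=\int_\Omega a\nabla y\cdot\nabla v+a_0yv\,dx+\int_\Gamma\alpha yv\,ds .
$$

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$. For a measure, $\|\cdot\|$ is the total variation.

Our standing assumptions are those of [13]. The domain $\Omega\subset\mathbb R^N$, $N\le3$, is bounded with $C^{1,1}$-boundary $\Gamma$. The matrix $a$ is symmetric, uniformly elliptic and of class $C^{1,1}$, and $0\le a_0\in L^\infty(\Omega)$ is not the zero function. The bounds lie in $C(\overline\Omega)$, and some state $\hat y$ satisfies $y_a<\hat y<y_b$ on $\overline\Omega$. We also take $y_d\in C(\overline\Omega)$ and $0\le\alpha\in L^\infty(\Gamma)$, which is left implicit in [13].

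Let $\mathcal D=A^{-1}L^2(\Omega)$, with norm $\|Ay\|$. For $(d,y)\in\mathbb R\times\mathcal D$ define the slacks

$$
g_1=y-y_d+d,\qquad g_2=y_d-y+d,\qquad g_3=y-y_a,\qquad g_4=y_b-y .
$$

The derivative of $g_i$ in the direction $(t,\varphi)$ is $s_i(\varphi-\beta_it)$, where $s=(1,-1,1,-1)$ and $\beta=(-1,1,0,0)$. The problem is equivalent to

$$
\min\ d+\frac\kappa2\|Ay\|^2\quad\text{subject to}\quad g_i(d,y)\ge0,\quad i=1,\dots,4. \tag{P}
$$

Its unique solution is denoted by $(d^*,y^*)$. The central path consists of the unique minimizers $(d_\mu,y_\mu)$ of

$$
d+\frac\kappa2\|Ay\|^2+\sum_i\int_\Omega\phi(g_i)\,dx,\qquad 
\phi(g)=\begin{cases}-\mu\ln g,&q=1,\\ \mu^qg^{1-q}/(q-1),&q>1,\end{cases}
$$

with $\phi(g)=\infty$ for $g\le0$; see [13, Theorems 2.4 and 4.1]. We put $u^*=Ay^*$ and $u_\mu=Ay_\mu$. Throughout, $0<\mu\le1/2$, and the positive constants $c,C$ do not depend on $\mu$.

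If a tolerance $d$ is feasible, $y[d]$ denotes the solution of (P) with $d$ held fixed. Thus $y^*=y[d^*]$.

Let $\mathcal A_i=\{g_i(d^*,y^*)=0\}\subset\overline\Omega$ be the active sets. Then $\mathcal M=\mathcal A_1\cup\mathcal A_2$ is the set where $|y^*-y_d|$ is maximal. The following conditions are used only where stated.

**(A)** $a_0\in H^2(\Omega)$ and $\mathcal M\cap\operatorname{supp}\alpha=\emptyset$.

**(B)** $\mathcal M\cap(\mathcal A_3\cup\mathcal A_4)=\emptyset$.

The second part of (A) holds for Neumann conditions, and whenever $\mathcal M\subset\Omega$.

**Remark 2.1.** Until the end of Section 4 we may assume $N=3$ in the proofs. If $N<3$, replace $\Omega$ by $\Omega\times(\mathbb R/\mathbb Z)^{3-N}$, add the negative Laplacian in the new variables to $A$, and extend the data constantly. Averaging over the torus commutes with $A$, so the solutions and their optimality systems carry over. The product has compact closure and is locally a $C^{1,1}$-domain of $\mathbb R^3$, which is all we need.

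We use two standard regularity results. The operator $A:W^{1,6}\to(W^{1,6/5})^*$ is an isomorphism [1, Theorem 9.2]. Weak solutions of the Neumann problem for $-\operatorname{div}(a\nabla\cdot)$ with $L^2$-data belong to

$$
H^2_n:=\{v\in H^2(\Omega):\ n\cdot a\nabla v=0\text{ on }\Gamma\},
$$

where $n$ is the inner normal [6, Section 2.4]. In particular, $\mathcal D$ embeds compactly into $C(\overline\Omega)$.

**Lemma 2.2.** *(a) There is $h\in W^{1,6}$ with $\frac12\le h\le\frac32$ and $Ah\in L^\infty$ such that $v\mapsto hv$ is an isomorphism from $H_n^2$ onto $\mathcal D$, and*

$$
A(hv)=-h\operatorname{div}(a\nabla v)-2a\nabla h\cdot\nabla v+(Ah)v. \tag{1}
$$

*(b) Given finitely many disjoint compact subsets of $\overline\Omega$, some $\chi\in H_n^2$ takes prescribed constant values near them. If $\chi$ vanishes on $\operatorname{supp}\alpha$, then $\chi\in\mathcal D$.*

*Proof.* The space $A^{-1}L^\infty$ is dense in $W^{1,6}$, and hence in $C(\overline\Omega)$. This gives $h$. For $v\in W^{1,6}$ and $\varphi\in H^1$ the product rule yields

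$$
\langle A(hv),\varphi\rangle=\int_\Omega a\nabla v\cdot\nabla(h\varphi)+\big((Ah)v-2a\nabla h\cdot\nabla v\big)\varphi\,dx .
$$

Multiplication by $h$ is invertible on $H^1$ and on $W^{1,6}$, so Neumann regularity gives (a).

By (a), $H_n^2$ is dense in $C(\overline\Omega)$. Choose $v\in H_n^2$ that maps the given sets into disjoint compact intervals, and compose it with a suitable smooth function. The result lies in $H_n^2$ because $\nabla v\in L^4$. If $\alpha\chi=0$, it also satisfies the Robin condition. □

## 3 Fourth-order equations with a nonnegative potential

For an integer $J\ge1$, a *$J$-step function* is a measurable function $W\ge0$ that takes at most $J$ positive values. In this section, $\nu$ is a finite nonnegative measure, and no constant depends on $J$, $W$ or $\nu$. We write $B_r=B(0,r)\subset\mathbb R^3$ and denote the Hardy–Littlewood maximal operator by $\mathsf M$.

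**A weighted inequality.** For a smooth function $\omega>0$ and $v\in H^2$ put

$$
X=\frac{\nabla\omega}\omega,\quad Y=\frac{D^2\omega}\omega,\quad V=\frac{\Delta\omega}\omega,\quad
\mathcal N^2=|D^2v|^2+|X|^2|\nabla v|^2+(|X|^4+|Y|^2)v^2 .
$$

**Lemma 3.1.** *There are absolute constants $b\in(\frac13,\frac12)$ and $c,C>0$ with the following property. If $\omega>0$ is smooth on an open subset of $\mathbb R^3$ and $v\in H^2$ has compact support in that set, then*

$$
c\int\mathcal N^2\le\int\Delta(\omega^bv)\,\Delta(\omega^{-b}v)+C\int\big(|V||\nabla v|^2+V^2v^2\big).
$$

*Proof.* By density we may take $v$ smooth. Put $p=\nabla v$, $H=D^2v$ and $Y_0=Y-V\,\mathrm{Id}$. Then $\nabla X=Y-X\otimes X$, $\operatorname{div}Y_0=-Y_0X$, and

$$
\Delta(\omega^bv)\Delta(\omega^{-b}v)=(\Delta v+b^2|X|^2v)^2-b^2(2X\cdot p-|X|^2v+Vv)^2 .
$$

At a given point choose orthonormal coordinates with $X=|X|e_1$, and set

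$$
P=|X|p,\qquad r=|X|^2v,\qquad Z=v\big(Y-\tfrac13V\,\mathrm{Id}\big).
$$

Up to an error $O(|V||p|^2+|Vv|\mathcal N)$, the product above equals

$$
Q_b=(\operatorname{tr}H+b^2r)^2-b^2(2P_1-r)^2 .
$$

Up to errors of the same kind, the following vector fields have the stated divergences:

$$
\begin{array}{ll}
Hp-(\operatorname{tr}H)p: & I_1=|H|^2-(\operatorname{tr}H)^2,\\
|p|^2X: & I_2=2(HP)_1-|P|^2,\\
(X\cdot p)p-vY_0p:\quad & I_3=P_1\operatorname{tr}H+(HP)_1-P_1^2-Z:H+(ZP)_1,\\
v|X|^2p: & I_4=|P|^2+r\operatorname{tr}H+2(ZP)_1-2rP_1,\\
v(X\cdot p)X: & I_5=P_1^2+rH_{11}+(ZP)_1-2rP_1,\\
v^2|X|^2X: & I_6=2rP_1+2rZ_{11}-3r^2,\\
v^2Y_0X: & I_7=2(ZP)_1+|Z|^2-2rZ_{11}.
\end{array}
$$

Let $T=H_{22}+H_{33}$, and let $H^\circ,Z^\circ$ be the trace-free parts of the lower right $2\times2$ blocks of $H,Z$. Using $\operatorname{tr}Z=0$ and expanding both sides, we find

$$
\begin{aligned}
&9Q_{1/3}+12I_1-15I_2+6I_3-7I_4+13I_5-4I_6+3I_7\\
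&=\big(3H_{11}-T-Z_{11}-3P_1+\tfrac43r\big)^2+2\big(T+\tfrac14Z_{11}-\tfrac7{12}r\big)^2\\
&\quad+2\big(P_1+\tfrac54Z_{11}-2r\big)^2+\tfrac14\big(Z_{11}-\tfrac32r\big)^2+\tfrac{13}{144}r^2\\
&\quad+\sum_{i=2,3}\Big[24\big(H_{1i}-\tfrac12P_i-\tfrac14Z_{1i}\big)^2+2\big(P_i+\tfrac54Z_{1i}\big)^2+\tfrac{11}8Z_{1i}^2\Big]\\
&\quad+9|H^\circ|^2+3|H^\circ-Z^\circ|^2 .
\end{aligned}
$$

This form is positive definite in $(H,P,Z,r)$. It remains so when $Q_{1/3}$ is replaced by $Q_b$ with $b$ slightly larger than $1/3$. Now integrate. The divergences drop out, and

$$
\mathcal N^2=|H|^2+|P|^2+|Z|^2+r^2+\tfrac13V^2v^2 .
$$

Young's inequality for $|Vv|\mathcal N$ gives the assertion. □

**Choice of the weight.** The next lemma provides a potential $V$ for which the error terms in Lemma 3.1 can be absorbed. A cube $Q$ has side length $\ell_Q$, and $kQ$ is its concentric dilate.

**Lemma 3.2.** *Let $W$ be a $J$-step function vanishing outside $B_1$, and let $\mathfrak m=J^{-2/3}W^{1/3}dx$. There are a finite family $\mathcal F$ of dyadic cubes with $4Q\subset B_2$ and disjoint sets $E_Q\subset Q$ such that*

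$$
\mathfrak m(E_Q)\le3\ell_Q^{5/3},\qquad \mathfrak m\Big(\mathbb R^3\setminus\bigcup_{Q\in\mathcal F}E_Q\Big)\le C, \tag{2}
$$

*and such that $U=\sum_{Q\in\mathcal F}\ell_Q^{-2}1_{4Q}$ satisfies*

$$
\int U|\nabla v|^2+U^2v^2\le C\int|D^2v|^2+Wv^2\qquad\forall v\in H^2(\mathbb R^3). \tag{3}
$$

*Proof. Step 1: selection.* Since $W$ is bounded, $\mathfrak m(Q)<\ell_Q^{5/3}$ for all sufficiently small cubes. Starting there, we run through the dyadic generations in order of increasing size, up to side length $1/8$. Let $E_Q$ be $Q$ minus the cubes selected earlier, and select $Q$ if $\mathfrak m(E_Q)\ge\ell_Q^{5/3}$.

For every proper dyadic subcube $Q'$ of $Q$, whether selected or not, we have

$$
\mathfrak m(E_Q\cap Q')\le\ell_{Q'}^{5/3}. \tag{4}
$$

Summing over the eight children gives the first bound in (2). The second follows from the selection rule in the last generation.

*Step 2: a good subset.* Fix $Q\in\mathcal F$. Rescale it to $\ell_Q=1$ and multiply $W$ by the fourth power of the old side length. This preserves the selection rule and (4).

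Let $\Pi$ be the affine function with the same mean and mean gradient as $v$ on $4Q$. Put

$$
w=v-\Pi,\qquad D=\|D^2v\|_{L^{7/4}(4Q)},\qquad \mathcal I(x)=\int_{4Q}\frac{|D^2v(x')|}{|x-x'|^2}\,dx' .
$$

The Sobolev inequality and the usual Riesz potential estimate give $|w|\le CD$ and $|\nabla w|\le C\mathcal I$ on $4Q$. Since $\mathsf M(|\cdot|^{-2})\le C|\cdot|^{-2}$, we have $\mathsf M\mathcal I\le C\mathcal I$. Applying the potential estimate to $w$ on the ball with diameter $[x,x']$ therefore gives

$$
|w(x)-w(x')|\le C|x-x'|\big(\mathcal I(x)+\mathcal I(x')\big),\qquad x,x'\in Q. \tag{5}
$$

By (4), the function $x\mapsto\mathfrak m(E_Q\cap B(x,\rho))$ is bounded by $C\rho^{5/3}$. Its integral is at most $C\rho^3$, so its $L^{7/3}$-norm is at most $C\rho^{47/21}$. Since $47/21>2$, a dyadic decomposition of the kernel and Hölder's inequality show that $\int_{E_Q}\mathcal I\,d\mathfrak m\le CD$. Hence, for an absolute constant $C_1$,

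$$
E'=\{x\in E_Q:\mathcal I(x)\le C_1D\}\quad\text{satisfies}\quad\mathfrak m(E')\ge\tfrac12 .
$$

*Step 3: a Poincaré inequality.* We claim that

$$
\sup_{4Q}|\Pi|^2\le C\Big(D^2+\int_{E_Q}Wv^2\Big). \tag{6}
$$

We may assume that $\sup_{4Q}|\Pi|=1$ and that $D$ is below a small absolute constant. If $|\nabla\Pi|\le1/20$, then $|v|\ge1/2$ on $Q$. Otherwise, (5) gives $|v(x)-v(x')|\ge|x-x'|/40$ whenever $x,x'\in E'$ lie on a line parallel to $\nabla\Pi$. Using Fubini's theorem in the second case, we obtain in both cases

$$
|\{x\in E':|v(x)|\le t\}|\le Ct\qquad\forall t>0 .
$$

Consequently $\int_Fv^2\ge c|F|^3$ for measurable $F\subset E'$. Let $\Lambda_j$ be the positive values of $W$, and let $F_j=E'\cap\{W=\Lambda_j\}$. By Hölder's inequality,

$$
\int_{E_Q}Wv^2\ge c\sum_j\Lambda_j|F_j|^3\ge cJ^{-2}\Big(\sum_j\Lambda_j^{1/3}|F_j|\Big)^3=c\,\mathfrak m(E')^3\ge\frac c8 .
$$

This proves (6).

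*Step 4: summation.* On $4Q$, both $D$ and $\mathcal I$ are bounded by $C(\mathsf M|D^2v|^{7/4})^{4/7}$. Undoing the scaling, we obtain almost everywhere on $4Q$

$$
\ell_Q^{-2}|\nabla v|^2+\ell_Q^{-4}v^2\le C\big(\mathsf M|D^2v|^{7/4}\big)^{8/7}+C\ell_Q^{-3}\int_{E_Q}Wv^2 .
$$

At a point $x$ with $U(x)>0$, use a smallest $Q\in\mathcal F$ with $x\in4Q$. Then $U(x)\le C\ell_Q^{-2}$. Integrating, we obtain (3) from the maximal theorem in $L^{8/7}$ and the disjointness of the sets $E_Q$. □

**A model estimate.** We now combine the two lemmas.

**Lemma 3.3.** *There is $\varepsilon_0>0$ with the following property. Let $L=\Delta+l_2:D^2+l_1\cdot\nabla+l_0$ on $B_5$, where*

$$
\|l_2\|_{L^\infty}+\|l_1\|_{L^3}+\|l_0\|_{L^2}\le\varepsilon_0 .
$$

*Suppose that $G\in H^2(B_5)$ satisfies $\int LG\,L\varphi+\int G\varphi\,d\nu=0$ for all compactly supported $\varphi\in H^2(B_5)$. Then every $J$-step function $W$ with $W\,dx\le\nu$ satisfies*

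$$
\int_{B_1}W^{2/3}|G|\le CJ^{1/3}\|G\|_{H^2(B_5)} .
$$

*Proof.* Set $W=0$ outside $B_1$ and apply Lemma 3.2. For a small absolute constant $\varepsilon$, choose a smooth $V$ with

$$
\varepsilon\sum_{Q\in\mathcal F}\ell_Q^{-2}1_{3Q}\le V\le\varepsilon U .
$$

Let $\omega$ solve $\Delta\omega=V\omega$ in $B_6$ with $\omega=1$ on $\partial B_6$. Then $0<\omega\le1$, and $\omega$ is harmonic outside $B_2$. By comparison on $B_6\setminus B_2$ and interior estimates, $\omega^{-1}$ and the derivatives of $\omega$ are uniformly bounded on $B_5\setminus B_3$. Fix $\zeta\in C_c^\infty(B_5)$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_3$. Then

$$
\int V\omega=\int\omega\,\Delta\zeta\le C. \tag{7}
$$

Put $v=\zeta\omega^{-b}G$ and test the equation with $\omega^{-b}v$. Since $G=\omega^bv$ on $B_3$, we get

$$
\int L(\omega^bv)L(\omega^{-b}v)+\int Wv^2\le C\|G\|_{H^2(B_5)}^2 .
$$

We have $|\omega^{\mp b}D^2(\omega^{\pm b}v)|\le C\mathcal N$. The Sobolev inequality gives $\|\nabla v\pm bXv\|_{L^6}+\|v\|_\infty\le C\|\mathcal N\|$. Replacing $L$ by $\Delta$ therefore changes the first integral by at most $C\varepsilon_0\|\mathcal N\|^2$. By Lemma 3.1 and (3),

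$$
c\|\mathcal N\|^2+\int Wv^2\le C\|G\|^2_{H^2(B_5)}+C(\varepsilon_0+\varepsilon)\Big(\|\mathcal N\|^2+\int Wv^2\Big).
$$

For small $\varepsilon_0$ and $\varepsilon$ it follows that

$$
\int W\omega^{-2b}G^2\le C\|G\|_{H^2(B_5)}^2 . \tag{8}
$$

Since $\omega$ is subharmonic, $\omega_Q:=\sup_Q\omega\le C\ell_Q^{-3}\int_{3Q}\omega$. By (7), the sum of $\omega_Q$ over the selected cubes of side $\ell$ is at most $C\ell^{-1}$. There are at most $C\ell^{-3}$ such cubes, so Hölder's inequality bounds the corresponding sum of $\omega_Q^{2b}$ by $C\ell^{4b-3}$. Using (2) and $b>1/3$, we find

$$
J^{-2/3}\int W^{1/3}\omega^{2b}\le C+C\sum_{\ell\le1\text{ dyadic}}\ell^{4b-4/3}\le C. \tag{9}
$$

The assertion follows from (8), (9) and the Cauchy–Schwarz inequality. □

**Estimates on $\Omega$.** For $\nu$ on $\overline\Omega$ define

$$
\mathfrak a_\nu(G,\varphi)=\kappa(AG,A\varphi)+\int G\varphi\,d\nu .
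$$

For a finite signed measure $\sigma$, let $G_\sigma\in\mathcal D$ solve $\mathfrak a_\nu(G_\sigma,\varphi)=\int\varphi\,d\sigma$ for all $\varphi\in\mathcal D$. Testing with $G_\sigma$ gives

$$
\|AG_\sigma\|+\|G_\sigma\|_\infty+\|G_\sigma\|_{L^2(\nu)}\le C\|\sigma\| . \tag{10}
$$

**Theorem 3.4.** *Let $W$ be a $J$-step function on $\Omega$ with $W\,dx\le\nu$. Then*

$$
\int_\Omega W^{2/3}|G_\sigma|\le CJ^{1/3}\|\sigma\| . \tag{11}
$$

*Moreover, there are constants $K\ge1$ and $r_0\in(0,1]$ with the following property. Let $x_0\in\overline\Omega$, $0<r\le r_0$ and $\Omega_r=\overline\Omega\cap B(x_0,r)$. If $G\in\mathcal D$ satisfies $\mathfrak a_\nu(G,\varphi)=\int\varphi\,d\sigma$ for all $\varphi\in\mathcal D$ supported in $\Omega_{Kr}$, then, with $N=3$,*

$$
\int_{\Omega_r}W^{2/3}|G|\le CJ^{1/3}\Big(r^{5/6}\|G/h\|_{H^2(\Omega_{Kr})}+r^{1/3}\|G\|_{L^\infty(\Omega_{Kr})}+|\sigma|(\Omega_{Kr})\Big). \tag{12}
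$$

*Proof.* We first prove (12) for $\sigma=0$, using finitely many charts $\Phi$. In the interior, $\Phi$ is the identity. Near the boundary, take a $C^{1,1}$-parametrization $\gamma$ of $\Gamma$ and a mollifier $\eta$, and put

$$
\Phi(x',t)=\gamma(x')+t\int(an)\big(\gamma(x'-tz)\big)\,\eta(z)\,dz,\qquad t\ge0 .
$$

The field $an$ is Lipschitz, so the integral has bounded first derivatives and second derivatives of order $1/t$. Thus $\Phi$ is a local $C^{1,1}$-diffeomorphism with $\partial_t\Phi=an$ at $t=0$. The boundary condition of $H_n^2$ becomes $\partial_tv=0$.

Define $L$ by

$$
L(v\circ\Phi)=-\big(\kappa|\det D\Phi|\big)^{1/2}\,A(hv)\circ\Phi .
$$

By (1), its principal coefficients are continuous and positive definite, its first-order coefficients lie in $L^6$, and its zero-order coefficient is bounded. The coefficients of $\partial_t\partial_{x'}$ vanish at $t=0$, because $\partial_t\Phi$ is conormal there.

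Extend $(G/h)\circ\Phi$ evenly across $t=0$, and extend $L$ so that it commutes with the reflection. The function remains in $H^2$, and the principal coefficients remain continuous. Add to the pull-back of $h^2\nu$ its mirror image. The extended equation holds for even test functions by assumption, and for odd ones by symmetry.

Now make the principal part equal to $\Delta$ at $\Phi^{-1}(x_0)$ by a linear map, and dilate by a factor comparable to $1/r$ so that $\Omega_r$ is mapped into $B_1$. For suitable $K$ and small $r_0$, Lemma 3.3 applies with the step function $cr^4W$. The $H^2$-norm of the rescaled function is at most

$$
C\big(r^{1/2}\|G/h\|_{H^2(\Omega_{Kr})}+\|G\|_{L^\infty(\Omega_{Kr})}\big).
$$

Scaling back contributes the factor $r^{3-8/3}=r^{1/3}$. This proves (12) for $\sigma=0$.

Next let $\sigma=\delta_x$. The part of $\overline\Omega$ at distance about $2^{-k}$ from $x$ can be covered by a bounded number of balls of radius $c2^{-k}$ whose $K$-fold dilates miss $x$. By (10) and the case just proved, this part contributes at most $CJ^{1/3}2^{-k/3}$. Summation gives (11) for $\delta_x$. For general $\sigma$, use $G_\sigma(x')=\int G_{\delta_x}(x')\,d\sigma(x)$, which follows from the symmetry of $\mathfrak a_\nu$.

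Finally, to obtain (12) in general, let $\sigma'$ be the restriction of $\sigma$ to $\Omega_{Kr}$. Apply the homogeneous case to $G-G_{\sigma'}$, and apply (10) and (11) to $G_{\sigma'}$. □

## 4 Optimality conditions and convergence

From now on we write

$$
g_i=g_i(d_\mu,y_\mu),\qquad g_i^*=g_i(d^*,y^*),\qquad e=y_\mu-y^*,\qquad\delta=d_\mu-d^* .
$$

We use the following facts from [13, Lemma 3.5, Theorems 4.1 and 4.2, Lemma 4.3]. The slacks $g_i$ are positive almost everywhere. There are nonnegative measures

$$
m_i=\lambda_i\,dx+m_i^0,\qquad\lambda_i=(\mu/g_i)^q,\qquad\|m_i\|\le C,
$$

with $m_i^0\ge0$ concentrated on $\{g_i=0\}$, such that

$$
t+\kappa(Ay_\mu,A\varphi)=\sum_is_i\int(\varphi-\beta_it)\,dm_i\qquad\forall(t,\varphi)\in\mathbb R\times\mathcal D. \tag{13}
$$

By the Slater condition, $y^*$ satisfies the same equation with finite measures $m_i^*\ge0$ concentrated on $\mathcal A_i$. In particular,

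$$
\|m_1\|+\|m_2\|=\|m_1^*\|+\|m_2^*\|=1 . \tag{14}
$$

Subtracting the two equations and testing with $(\delta,e)$ gives

$$
\kappa\|Ae\|^2+\sum_i\Big(\int g_i^*\,dm_i+\int g_i\,dm_i^*\Big)=\mu\sum_i\int\lambda_i^{1-1/q}dx\le C\mu . \tag{15}
$$

If $g_1,g_2\ge\vartheta>0$ everywhere, then (14) yields $1\le2|\Omega|(\mu/\vartheta)^q$. Hence

$$
0\le d_\mu-\|y_\mu-y_d\|_\infty\le C\mu . \tag{16}
$$

These relations contain the known bound $\|Ae\|+\|e\|_\infty+|\delta|\le C\sqrt\mu$. To improve it, we write the difference of the multipliers in linear form. The parameter $\tau$ below keeps all measures finite, and no constant depends on it.

**Lemma 4.1.** *Let $0<\tau\le1$. Let $g_i'\ge-\tau$ be continuous, and let $m_i'\ge0$ be a finite measure concentrated on $\{g_i'\le0\}$. Put $\xi_i=g_i-g_i'$, $\tau_i=\tau/(1+\|m_i'\|)$ and $E_i=\{g_i\ge\tau,\ |\xi_i|\le2g_i\}$. Then*

$$
\nu_i=1_{E_i}\frac{\lambda_i^{1+1/q}}\mu\,dx+\frac{1_{\overline\Omega\setminus E_i}\,m_i}{3\tau-\xi_i}+\frac{m_i'}{\xi_i+\tau_i}
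$$

*is a sum of three finite nonnegative measures, and $m_i-m_i'=\rho_i-\xi_i\nu_i$, where*

$$
\Big|\int\varphi\,d\rho_i\Big|\le3\int_{E_i}\lambda_i|\varphi|\,dx+C\sqrt\tau\,\|\varphi\|_{L^2(\nu_i)}\qquad\forall\varphi\in C(\overline\Omega). \tag{17}
$$

*Proof.* We have $\xi_i\le g_i+\tau$. Outside $E_i$, either $g_i<\tau$ or $\xi_i<0$, so $\xi_i\le2\tau$ there. Also, $\xi_i\ge0$ holds $m_i'$-almost everywhere. Hence the second and third summands $\nu_i',\nu_i''$ are nonnegative, with masses at most $\|m_i\|/\tau$ and $\|m_i'\|/\tau_i$. Since $\lambda_i^{1+1/q}/\mu=\lambda_i/g_i$, the identity holds with

$$
\rho_i=1_{E_i}\lambda_i(1+\xi_i/g_i)\,dx+3\tau\nu_i'-\tau_i\nu_i'' .
$$

The Cauchy–Schwarz inequality gives (17). □

**Lemma 4.2.** *Let $\lambda\ge0$ satisfy $\int_\Omega\lambda\le C$, and put $w=\lambda^{1+1/q}/\mu$. Suppose that $\|G\|_\infty\le S$, that $\int wG^2\le S^2$, and that $\int W^{2/3}|G|\le SJ^{1/3}$ for every $J$ and every $J$-step function $W\le w$. Then*

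$$
\int_\Omega\lambda|G|\le CS\,R_q(\mu).
$$

*Proof.* With $\theta=q/(q+1)$ we have $\lambda=(\mu w)^\theta$. Let $\Lambda=2^J$ be the smallest power of two above $\mu^{-3q/(2q-1)}$. The set $\{w<1\}$ contributes at most $CS\mu^\theta$. Furthermore,

$$
\int_{\{w\ge\Lambda\}}\lambda|G|\le S\Big(\int_{\{w\ge\Lambda\}}\frac{\lambda^2}w\Big)^{1/2}\le CS\big(\mu^\theta\Lambda^{\theta-1}\big)^{1/2}\le CS\mu^{q/(2q-1)} .
$$

Both bounds are at most $CSR_q(\mu)$.

It remains to treat the sets $F_k=\{2^k\le w<2^{k+1}\}$, $0\le k<J$. If $q\ne2$, use each function $2^k1_{F_k}$ separately. The total is at most

$$
CS\mu^\theta\sum_{k=0}^{J-1}2^{k(\theta-2/3)}\le CSR_q(\mu).
$$

If $q=2$, use $W=\sum_k2^k1_{F_k}$. This gives $CS\mu^{2/3}J^{1/3}$, and $J\le C|\ln\mu|$. □

**Lemma 4.3.** *In the situation of Lemma 4.1, let $\nu\ge\sum_i\nu_i$ be finite. If $v\in\mathcal D$ satisfies $\mathfrak a_\nu(v,\varphi)=\sum_is_i\int\varphi\,d\rho_i$ for all $\varphi\in\mathcal D$, then*

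$$
\|v\|_\infty\le C\big(R_q(\mu)+\sqrt\tau\big).
$$

*Proof.* We have $v(x)=\sum_is_i\int G_{\delta_x}\,d\rho_i$. Apply (17), and then Lemma 4.2 with $\lambda=1_{E_i}\lambda_i$. Its hypotheses hold with $S\le C$ by (10) and (11). □

It remains to control the coupling through $d$. Apply Lemma 4.1 with $g_i'=g_i^*$ and $m_i'=m_i^*$, so that $\xi_i=s_i(e-\beta_i\delta)$. Let $\Psi$ be the minimizer in

$$
\mathcal E^2=\min_{\psi\in\mathcal D}\ \kappa\|A\psi\|^2+\sum_i\int(\psi-\beta_i)^2d\nu_i .
$$

It describes the response of the state to a unit change of the tolerance, and it satisfies

$$
\kappa(A\Psi,A\varphi)+\sum_i\int(\Psi-\beta_i)\varphi\,d\nu_i=0\qquad\forall\varphi\in\mathcal D. \tag{18}
$$

**Lemma 4.4.** *We have $\mathcal E\ge c$. If (A) holds and $\mu$ is small, then*

$$
\int_{E_j}\lambda_j|\Psi-\beta_j|\,dx\le C\mathcal E^2R_q(\mu),\qquad j=1,\dots,4 .
$$

*Proof.* Since $\xi_i\le C$, equation (14) gives $\|\nu_1\|+\|\nu_2\|\ge c$. Also $\|\Psi\|_\infty\le C\mathcal E$. Either $\|\Psi\|_\infty\ge1/2$, or $|\Psi\pm1|\ge1/2$ everywhere. In both cases $\mathcal E\ge c$.

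*Step 1: a local equation.* Fix $j$. If $j\in\{1,2\}$, use (A) and Lemma 2.2(b) to choose $\chi\in\mathcal D$ that equals $1$ on a relatively open neighbourhood $O$ of $\mathcal M$. Let $O'\subset O$ be a compact neighbourhood of $\mathcal M$. For small $\mu$ we have $\lambda_j\le C\mu^q$ outside $O'$, so this region contributes at most $C\mu^q\mathcal E$. If $j\in\{3,4\}$, take $O=O'=\overline\Omega$ and $\chi=0$.

Put $G=\Psi-\beta_j\chi\in\mathcal D$. Then $G=\Psi-\beta_j$ and $A(\beta_j\chi)=\beta_ja_0$ on $O$. Because $a_0\in H^2$, Green's formula gives a finite measure $\sigma_0$ with $(a_0,A\varphi)=\int\varphi\,d\sigma_0$ for $\varphi\in\mathcal D$. Define

$$
\nu=\sum_{\beta_i=\beta_j}\nu_i,\qquad
\sigma=-\kappa\beta_j\sigma_0-1_{\{|\Psi-\beta_j|<1/2\}}\sum_{\beta_i\ne\beta_j}(\Psi-\beta_i)\nu_i .
$$

By (18), $\mathfrak a_\nu(G,\varphi)=\int\varphi\,d\sigma$ for all $\varphi\in\mathcal D$ supported in $O\cap\{|\Psi-\beta_j|<1/2\}$. Wherever the indicator is nonzero, we have $|\Psi-\beta_i|>1/2$ for $\beta_i\ne\beta_j$. Hence $\|\sigma\|\le C\mathcal E^2$.

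*Step 2: a covering.* Extend $v=\Psi/h$ to a compactly supported $H^2$-function of norm at most $C\mathcal E$. Then

$$
\int\frac{|\nabla v|^4}{1+v^2}=-\int\arctan v\ \operatorname{div}\big(|\nabla v|^2\nabla v\big)\le C\mathcal E^3 .
$$

Let $\widetilde\Psi$ be the truncation of $\Psi-\beta_j$ at $\pm1/2$. Since $|v|\le3$ where the truncation is inactive, $\widetilde\Psi$ has an extension with $\int|\nabla\widetilde\Psi|^4\le C\mathcal E^3$.

Fix $r_1\le r_0$ so small that the $r_1$-neighbourhood of $O'$ in $\overline\Omega$ lies in $O$. Put

$$
T=O'\cap\{|G|\le\tfrac14\},\qquad\varrho(x)=\min\big\{r_1,\ \operatorname{dist}\big(x,\{|\Psi-\beta_j|\ge\tfrac12\}\big)\big\}.
$$

By Vitali's lemma, $T$ is covered by balls $B(x_k,r_k)$ with $x_k\in T$ and $r_k=\varrho(x_k)/(2K)$, such that the balls $B(x_k,r_k/5)$ are disjoint. In particular $\sum_kr_k^3\le C$. Since $\varrho$ is $1$-Lipschitz, the balls $B(x_k,Kr_k)$ have bounded overlap.

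If $\varrho(x_k)<r_1$, then $\widetilde\Psi$ oscillates by at least $1/4$ on $B(x_k,\varrho(x_k))$. Morrey's inequality then gives

$$
r_k^{-1}\le C\big(\mathsf M|\nabla\widetilde\Psi|^{7/2}\big)^{2/7}\qquad\text{on }B(x_k,r_k/5).
$$

Integrate the fourth power over these disjoint balls and use the maximal theorem. The remaining balls have a fixed radius. We obtain $\sum_kr_k^{-1}\le C\mathcal E^3$. Together with $\sum_kr_k^3\le C$, Hölder's inequality yields

$$
\sum_kr_k^{1/3}\le C\mathcal E^2,\qquad\sum_kr_k^{5/3}\le C\mathcal E .
$$

*Step 3: summation.* Let $W$ be a $J$-step function with $W\,dx\le\nu_j$. We have $|G|\le1/2$ on the enlarged balls, and $\|G/h\|_{H^2}\le C\mathcal E$. Summing (12) gives

$$
\int_TW^{2/3}|G|\le CJ^{1/3}\big(\mathcal E^{1/2}\mathcal E+\mathcal E^2+\|\sigma\|\big)\le CJ^{1/3}\mathcal E^2 .
$$

On $O'\setminus T$ we have $W^{2/3}|G|\le|G|+4WG^2$, whose integral is at most $C\mathcal E^2$. Thus Lemma 4.2 applies to $1_{O'}G$ and $\lambda=1_{E_j}\lambda_j$ with $S=C\mathcal E^2$. □

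**Theorem 4.5.** *(Uniform convergence of the central path) Let $N\le3$ and $q\ge1$, and let the standing assumptions of Section 2 hold. There is a constant $C$ such that the following estimates hold for $0<\mu\le1/2$.*

*(i) Without further assumptions,*

$$
\|y_\mu-y[d_\mu]\|_{C(\overline\Omega)}\le CR_q(\mu).
$$

*(ii) If (A) holds, then*

$$
|d_\mu-d^*|+\Big|\|y_\mu-y_d\|_{C(\overline\Omega)}-d^*\Big|\le CR_q(\mu).
$$

*(iii) If (A) and (B) hold, then*

$$
\|y_\mu-y^*\|_{C(\overline\Omega)}\le CR_q(\mu).
$$

*Proof.* All left-hand sides are bounded, so it suffices to consider small $\mu$.

(i) Let $y^k$ minimize $\frac\kappa2\|Ay\|^2+\frac k2\sum_i\|g_i(d_\mu,y)_-\|^2$, where $g_-=\max\{-g,0\}$. Comparison with $y[d_\mu]$ shows that $\|Ay^k\|\le\|Ay[d_\mu]\|$ and that weak limit points of $(y^k)$ are feasible. Hence $y^k\to y[d_\mu]$ weakly in $\mathcal D$, and therefore uniformly.

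Given $\tau$, choose $k$ with $\|y^k-y[d_\mu]\|_\infty\le\tau$. Apply Lemma 4.1 with $g_i'=g_i(d_\mu,y^k)$ and $m_i'=k(g_i')_-\,dx$. Subtract the Euler equation of $y^k$ from (13) with $t=0$. This shows that $y_\mu-y^k$ satisfies the hypothesis of Lemma 4.3 with $\nu=\sum_i\nu_i$. Letting $\tau\to0$ proves (i).

(ii) Now take $g_i'=g_i^*$ and $m_i'=m_i^*$. The difference of the two optimality systems reads

$$
\kappa(Ae,A\varphi)+\sum_i\int(e-\beta_i\delta)(\varphi-\beta_it)\,d\nu_i=\sum_is_i\int(\varphi-\beta_it)\,d\rho_i . \tag{19}
$$

Insert $(t,\varphi)=(1,\Psi)$, and use (18) with the test function $e-\delta\Psi$. This gives

$$
\delta\,\mathcal E^2=\sum_is_i\int(\Psi-\beta_i)\,d\rho_i .
$$

By (17) and Lemma 4.4, $|\delta|\le C(R_q(\mu)+\sqrt\tau)$. Let $\tau\to0$ and use (16).

(iii) If $d^*=0$, then $\|e\|_\infty\le\delta$, and (ii) applies. Otherwise the compact sets $\mathcal A_1$, $\mathcal A_2$ and $\mathcal A_3\cup\mathcal A_4\cup\operatorname{supp}\alpha$ are disjoint. Lemma 2.2(b) provides a fixed $\Psi_0\in\mathcal D$ that equals $\beta_i$ on an open neighbourhood $O_i$ of $\mathcal A_i$, for each $i$.

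For small $\mu$ and $\tau$, the complement of $O_i$ lies in $E_i$, and there $\nu_i=\mu^qg_i^{-q-1}dx\le C\,dx$. Using $\Psi_0$ as a competitor gives $\mathcal E\le C$, and hence $\|\Psi\|_\infty\le C$.

By (18) and (19) with $t=0$, Lemma 4.3 applies to $e-\delta\Psi$. Therefore

$$
\|e\|_\infty\le C|\delta|+C\big(R_q(\mu)+\sqrt\tau\big).
$$

Use (ii) and let $\tau\to0$. □

For the usual tracking functional there is no variable $d$, and neither (A) nor (B) is needed.

**Corollary 4.6.** *Under the standing assumptions, consider the minimization of $\frac12\|y-y_d\|^2+\frac\kappa2\|u\|^2$ subject to $Ay=u$ and $y_a\le y\le y_b$. Its central path of order $q$ satisfies $\|y_\mu-y^*\|_{C(\overline\Omega)}\le CR_q(\mu)$.*

*Proof.* By [14], the multipliers $m_3,m_4$ have the structure and the uniform bound stated above. Equation (13) holds with $t=0$, $i\in\{3,4\}$, and the additional term $(y_\mu-y_d,\varphi)$ on the left. After subtracting the equation for $y^*$, Lemmas 4.1 and 4.3 apply with $\nu=dx+\nu_3+\nu_4$. Let $\tau\to0$. □

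## 5 Examples

### 5.1 Construction of the data

Let $\Omega=(0,1)$, $a=a_0=\kappa=1$ and $\alpha=0$, so that (A) holds. The Green function of $A^2$ is

$$
\mathcal K(x,x')=1+2\sum_{n\ge1}\frac{\cos n\pi x\,\cos n\pi x'}{(1+n^2\pi^2)^2}\in C^2([0,1]^2).
$$

Choose nonnegative Lipschitz functions $\gamma_1,\gamma_3,\gamma_4$ with $\gamma_1\le1$ and $\gamma_3+\gamma_4>0$, and a probability measure $m^*$ on $\{\gamma_1=0\}$. Define

$$
y^*=\int\mathcal K(\cdot,x')\,dm^*(x'),\qquad y_d=y^*+1-\gamma_1,\qquad y_a=y^*-\gamma_3,\qquad y_b=y^*+\gamma_4 .
$$

A Slater point exists because $\mathcal D$ is dense in $C(\overline\Omega)$. The optimality conditions hold with $d^*=1$, $m_1^*=m^*$ and all other multipliers zero. The optimal slacks are $g_i^*=\gamma_i$ for $i\ne2$, and $g_2^*\ge1$.

The examples also exist for $N=2,3$. Let $t(x)=v_N|x|^N-1$, where $v_N$ is the volume of the unit ball. Take $\Omega=\{0<t<1\}$, $a=|\nabla t|^{-2}\mathrm{Id}$, and data depending only on $t$. By uniqueness the solutions are radial, and the problem for radial functions is exactly the one above.

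### 5.2 Lower bounds

**Example 5.1.** *For every $q\ge1$, all rates in Theorem 4.5 are attained.*

Since $\mathcal K(0,0)>\mathcal K(\frac12,\frac12)$ and $\mathcal K$ is symmetric, there is $x_0\in(0,\frac12)$ such that $k=\mathcal K(\cdot,x_0)$ has $k'(x_0)<0$. Choose an interval $I=[x_0,x_0+\ell]\subset\Omega$ on which $k'<0$. Set

$$
m^*=\delta_{x_0},\qquad\gamma_1=\operatorname{dist}(\cdot,I),\qquad\gamma_3=\gamma_4=1 .
$$

Then (B) holds, $y^*=k$, and

$$
k(x_0)-k(x)\ge c|x-x_0|-C\gamma_1(x)\qquad\text{on }[0,1]. \tag{20}
$$

Let $\mu$ be small. The measures $m_2,m_3,m_4$ have mass $O(\mu)$, so (13) and (14) give

$$
e=\int\big(\mathcal K(\cdot,x')-k\big)\,dm_1(x')+O(\mu)\qquad\text{in }C^1([0,1]). \tag{21}
$$

Put $M=\mu+\int|x-x_0|\,dm_1$. By (15), both $\int\gamma_1\,dm_1$ and $g_1(x_0)=e(x_0)+\delta$ lie in $[0,C\mu]$. Hence (20) and (21) yield

$$
\|e'\|_\infty\le CM,\qquad\delta\ge-e(x_0)\ge cM-C\mu . \tag{22}
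$$

In particular, $\mu\le M\le C\sqrt\mu$.

We show that $M\ge cR_q(\mu)$. By Markov's inequality, the set $\{|x-x_0|\le4M\}$ has $m_1$-measure at least $1/2$. It therefore contains a point where $g_1\le\mu(16M)^{1/q}$. Put

$$
t_*=\max\{M,\ \mu M^{1/q-1}\}\le C\mu^{\min\{1/2,\,1/q\}} .
$$

Since $\gamma_1=0$ on $I$, the bound on $e'$ gives $g_1(x_0+t)\le CMt$ for $t_*\le t\le\ell$. Inserting this into $M\ge\int_{t_*}^\ell t\,\lambda_1(x_0+t)\,dt$, we obtain

$$
M^{q+1}\ge c\mu^q\int_{t_*}^\ell t^{1-q}\,dt .
$$

The integral is at least $c$ if $q<2$, at least $c|\ln\mu|$ if $q=2$, and at least $ct_*^{2-q}$ if $q>2$. In the last case, either value of $t_*$ leads to $M^{2q-1}\ge c\mu^q$. Thus $M\ge cR_q(\mu)$ in all cases. By (22) and (16), every error in (ii) and (iii) is at least $cR_q(\mu)$.

For (i), note that $(1-\delta/k(x_0))k$ minimizes $\|Ay\|$ under the single constraint $g_1(d_\mu,y)(x_0)\ge0$. By (20), it satisfies all constraints for small $\delta>0$, so it equals $y[d_\mu]$. Since $\int_0^1\mathcal K(x,x')\,dx=1$, equation (21) gives

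$$
\int_0^1\big(y_\mu-y[d_\mu]\big)\,dx=\frac\delta{k(x_0)}+O(\mu)\ge cR_q(\mu).
$$

**Example 5.2.** *Without (B), no exponent larger than $1/2$ is valid for the state or the control, whatever $q\ge1$ is.*

For $n\ge2$ let $p_n=4^{-n}$ and $\eta_n=4^{-n^2}$, and let $I=[\frac12,1]$. Take $\gamma_1,\gamma_3,\gamma_4$ to be the distances to the sets

$$
\{0\}\cup\{p_n+\eta_n\}_{n\ge2}\cup I,\qquad\{0\}\cup\{p_n\}_{n\ge2},\qquad I,
$$

respectively, and let $m^*=\sum_{n\ge2}2^{1-n}\delta_{p_n+\eta_n}$.

On $I$ we have $g_1\le g_1+g_4=\delta$. Since $\|m_1\|\le1$, it follows that $\delta\ge\mu/2$. Feasibility gives $e(p_n)\ge0$, and (15) gives $\|e'\|_\infty\le C_1\sqrt\mu$.

Choose $\mu=\mu_n=(4C_1\eta_n)^2$ with $n$ large. Then $g_1(p_n+\eta_n)\ge\mu/4$. On $I_n=[\frac34p_n,\frac54p_n]$ we therefore have

$$
g_1(x)\ge\frac\mu4+\frac12|x-p_n-\eta_n| .
$$

Consequently $m_1(I_n)\le C\mu|\ln\mu|$. Moreover, $m_2(I_n)+m_4(I_n)\le C\mu$.

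Let $\varphi_n(x)=(x-p_n)\zeta((x-p_n)/p_n)$, where $\zeta\in C_c^\infty(-\frac14,\frac14)$, $0\le\zeta\le1$, and $\zeta=1$ near $0$. Then $|\varphi_n|\le\gamma_3$, so $\int|\varphi_n|\,dm_3\le C\mu$ by (15). Also $\int\varphi_n\,dm^*=2^{1-n}\eta_n$. Testing the difference of the optimality systems with $(0,\varphi_n)$ yields

$$
2^{1-n}\eta_n-C\mu|\ln\mu|\le|(Ae,A\varphi_n)|\le\|e\|_\infty\|A^2\varphi_n\|_{L^1}\le C\,16^n\|e\|_\infty .
$$

Hence

$$
C\|u_{\mu_n}-u^*\|\ge\|y_{\mu_n}-y^*\|_\infty\ge c\,32^{-n}\sqrt{\mu_n}=\mu_n^{1/2+o(1)} .
$$

The tolerance $d_\mu$ still converges at the rate $R_q(\mu)$, by Theorem 4.5(ii).

## Conclusions and Outlook

Under (A) and (B), the worst-case uniform error of the state along the central path has the exact order $R_q(\mu)$ in dimensions one to three. The same holds for the maximal deviation under (A) alone. The square root rate of [13] is thus optimal for the logarithmic barrier. For these quantities every rational barrier has a better worst-case rate, and the best order is $q=2$.

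We have not determined how far (A) can be weakened. In particular, parts (ii) and (iii) of Theorem 4.5 do not cover points of maximal deviation in the support of the Robin coefficient. It also remains to be seen whether smoother data allow a better rate for the control.
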